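# The Exact Price of Making a Bandit Strategy Differentially Private

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for bandits under $\epsilon$-global Differential Privacy (DP) come from transportation inequalities, and algorithms matching them have been designed one task at a time. We prove a general converse: to first order, a pointwise transportation inequality is the *only* obstacle to privacy. Consider any strategy with horizon $n$ and any output, on any compact class of instances with finitely many reward values, all of positive probability. We determine, up to $o(n)$, how many additional pulls an $\epsilon$-global DP strategy needs in order to have *exactly the same output distribution on every instance*. The answer is the expected $\ell_1$ distance from the strategy's pull counts to an explicit convex set that depends on its output. A single private strategy attains this value on all instances at once. It follows that Laplace noise on the histograms of disjoint batches can reproduce every private strategy with $o(n)$ additional pulls. We also obtain the optimal exchange rate between any two privacy budgets, and the exact budget above which privacy is free for every strategy.

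## 1 Introduction

In a stochastic bandit problem, a strategy pulls $K$ arms with unknown reward distributions $\nu=(\nu_1,\dots,\nu_K)$, stops, and reports an output. In Best Arm Identification (BAI) the output is an arm. It may also be a test decision, a confidence region or a synthetic dataset. When rewards are personal data, $\epsilon$-global DP requires the actions, the stopping time and the output to be insensitive to any one reward.

Azize, Jourdan, Al Marjani and Basu (2023) proved a private transportation lemma and derived from it a lower bound for BAI with two privacy regimes. They also proposed a wrapper based on disjoint batches and Laplace noise, analysed it for Top Two algorithms, and suggested that it should apply much more widely (their Remark 2). They left open whether other divergences might characterise the cost of privacy (their Appendix B.5).

**Example 1 (An approved trial design).** An adaptive dose-finding design has been approved on the basis of its error rates, bias and coverage over a range of scenarios. A privacy requirement is then added. Adding noise changes all these properties. The investigators would prefer a private trial whose report has the same distribution in every scenario, and they need to know how many more patients it takes.

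This leads to two questions.

1. *Given an arbitrary strategy, how many additional pulls are needed to produce its output privately?*
2. *Can any private mechanism do better than Laplace noise on disjoint batches?*

**Our contributions.** Let a strategy $A$ make at most $n$ pulls. Write $N$ for its vector of pull counts, $O$ for its output, and $F_\lambda$ for the law of $O$ on the instance $\lambda$. We show that the answer to the first question is, up to $o(n)$,

$$
\mathbb E_\nu\,\min\Big\{\|w-N\|_1:\ \sum_{a}w_a\,d_\epsilon(\nu_a,\lambda_a)\ \ge\ \log\frac{F_\nu(O)}{F_\lambda(O)}-n^{0.9}\ \text{ for all }\lambda\Big\},
$$

where $d_\epsilon$ is the divergence of Azize et al. (2025), recalled in (1).

1. *Lower bound.* Every private strategy satisfies these constraints at its realised output with high probability. This gives the lower bound (Section 3).
2. *Algorithm design.* We construct a private strategy that matches the bound and has output law exactly $F_\lambda$ for every $\lambda$ (Section 4). It sees the rewards only through noisy histograms of disjoint batches. The answer to the second question is therefore no, to first order.
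3. *Technical tools.* A deconvolved hypergeometric kernel turns a noisy histogram into almost as many synthetic rewards. A private Bernoulli factory then samples the probability mass that this step misses, at polynomial cost, however large the output space is.

The results concern sample complexity. The construction uses the laws $F_\lambda$, and we make no claim of computational efficiency.

### 1.1 Related works

**Private bandits and testing.** Azize et al. (2025) introduced $d_\epsilon$ to characterise private Bernoulli regret. Jourdan and Azize (2025) proved the corresponding BAI lower bound and matched it within a factor smaller than 8. Chen et al. (2026) study fixed budgets. Jacobsen et al. (2026) show that $d_\epsilon$ is the optimal growth rate of a private e-value for one given pair of distributions, building on Canonne et al. (2019). Each of these works optimises one criterion. We reproduce a prescribed family of output laws, so every criterion that depends on these laws is preserved.

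**Generic conversions and private sampling.** Tossou and Dimitrakakis (2017), Agarwal and Singh (2017) and Asi et al. (2025) feed noisy rewards to a base algorithm and bound the resulting regret. Private samplers (Raskhodnikova et al., 2021; Cheu and Nayak, 2024; Zare Moayedi et al., 2026) generate synthetic data. Reproducing the data can cost much more than reproducing a given output, as Section 5 shows.

**Comparison of experiments.** Without privacy, Mu et al. (2021) compare experiments in large samples through Rényi divergences. Closest in spirit to our work, Li and Liu (2026) bound the cost of exactly reproducing a terminal experiment from another source by ratios of Kullback–Leibler (KL) divergences. The geometric mechanism is universally optimal for one count (Ghosh et al., 2009), but no such mechanism exists for histograms (Brenner and Nissim, 2010). Corollary 1 recovers a form of universality on stochastic data.

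**Tools.** The three-term inverse of discrete Laplace noise appears in Gupte and Sundararajan (2010). Bernoulli factories go back to Keane and O'Brien (1994) and Nacu and Peres (2005). We use the linear factory of Huber (2016) and a Poisson product estimator in the style of Beskos et al. (2006).

## 2 Differential privacy and reproduction of strategies

**Background: Bandit strategies.** Rewards take values in a set of $k\ge2$ symbols. For $b>0$, let $\Sigma_b$ be the set of distributions that give each symbol probability at least $b$. The class of instances is an arbitrary nonempty compact set $\mathcal M\subseteq\Sigma_b^K$, so the arms may share any structure. The norm $\|\cdot\|$ is the maximum norm.

A strategy chooses arms adaptively, stops after $\tau$ pulls, and returns an output $O$ in a countable set. It pulls arm $a$ a total of $N_a$ times. It has *horizon* $n$ if $\tau\le n$ always. For such a strategy, $F_\lambda(o)=\mathbb P_\lambda(O=o)$ is a polynomial in $\lambda$ of degree at most $n$ with nonnegative coefficients. We discard the outputs for which this polynomial is zero.

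**Background: $\epsilon$-global DP.** Let $\pi(a^T,o\mid r^T)$ be the probability that a strategy plays $a^T=(a_1,\dots,a_T)$, stops and returns $o$, when the rewards it receives are $r^T$.

**Definition 1.** A strategy is *$\epsilon$-global DP* if $\pi(a^T,o\mid r^T)\le e^\epsilon\,\pi(a^T,o\mid \tilde r^T)$ for all $T,a^T,o$ and all $r^T,\tilde r^T$ that differ in one entry.

This is Definition 2 of Azize et al. (2023) with a general output, since a fixed action sequence reads one entry from each row of their reward table. By convention, every strategy is $\infty$-global DP.

With TV denoting total variation distance, define

$$
d_\epsilon(p,q)=\min_{\varphi}\big\{\epsilon\,\mathrm{TV}(p,\varphi)+\mathrm{KL}(\varphi,q)\big\},\qquad d_\infty=\mathrm{KL},\tag{1}
$$

where $\varphi$ ranges over all distributions on the $k$ symbols.

**The price of privacy.** From now on, $A$ is a strategy with horizon $n$ and output laws $F_\lambda$.

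**Definition 2.** A strategy $B$ *reproduces* $A$ if, for every $\lambda\in\mathcal M$, it stops almost surely and its output has law $F_\lambda$. Its *overhead* at $\nu$ is

$$
\mathrm{Ov}_\nu(B\mid A)=\inf\ \mathbb E\sum_a(N'_a-N_a)_+ .
$$

The infimum is over couplings of the runs $(N,O)$ of $A$ and $(N',O')$ of $B$ on $\nu$ such that $O'=O$.

In particular, $\mathbb E_\nu\tau'\le\mathbb E_\nu\tau+\mathrm{Ov}_\nu(B\mid A)$. The stopping time $\tau'$ of $B$ may be unbounded.

**The goal** is to find the least overhead of an $\epsilon$-global DP strategy that reproduces $A$.

Throughout, $n$ is larger than a threshold. This threshold and the constants $c,C>0$ depend only on $K,k,b$, the privacy budgets and the accuracy parameter $\eta$ of Section 4. They never depend on $A$ or on the instance.

## 3 Lower bound on the overhead under $\epsilon$-global DP

Put $s=n^{0.9}$. For an output $o$, the set of *certified allocations* is

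$$
\mathcal C_\nu(o,s)=\Big\{w\in\mathbb R_+^K:\ \log\frac{F_\nu(o)}{F_\lambda(o)}\le\sum_a w_a\,d_\epsilon(\nu_a,\lambda_a)+s\ \text{ for all }\lambda\in\mathcal M\Big\}.
$$

It is closed and convex, and increasing a coordinate of one of its points keeps the point in the set. The *deficit* of $A$ at $\nu$ is

$$
D_\nu(A)=\mathbb E_\nu\big[\mathrm{dist}_1\big(N,\mathcal C_\nu(O,s)\big)\big],
$$

where $\mathrm{dist}_1$ is the $\ell_1$ distance.

**Lemma 1 (Pointwise transportation).** Let $\epsilon\in(0,\infty]$, and let $B$ be an $\epsilon$-global DP strategy that reproduces $A$. For every $\nu\in\mathcal M$,

$$
\mathbb P_\nu\big(\tau'\le n^{1.2}\ \text{ and }\ N'\notin\mathcal C_\nu(O',s)\big)\le e^{-\sqrt n}.
$$

**Theorem 1 (Lower bound).** Every $\epsilon$-global DP strategy $B$ that reproduces $A$ satisfies

$$
\mathrm{Ov}_\nu(B\mid A)\ge D_\nu(A)-1\qquad\text{for all }\nu\in\mathcal M.
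$$

*Proof sketch.* Couple each reward with a draw from the minimiser in (1), as in Jourdan and Azize (2025) and Jacobsen et al. (2026). Group privacy and a change of measure bound the log-likelihood ratio of the output by a random walk with drift $d_\epsilon$. Concentration and a union bound over $\lambda$ give Lemma 1. The counts of $B$ must therefore reach the certified set. Appendix B gives the details.

**Comments on the lower bound.** The KL form of the transportation lemma averages over the output for each fixed $\lambda$. In the deficit, the hardest alternatives are chosen separately for each output, and the average is taken afterwards. The next section shows that this form has a converse.

## 4 Algorithm design: Replay and Audit

**Noisy histograms.** A *batch* consists of a number $v$ of consecutive pulls of one arm, with $v$ chosen in advance. Its *noisy histogram* is $Z=X+\xi\in\mathbb Z^k$, where $X$ counts the symbols observed. The coordinates of $\xi$ are independent, with

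$$
\mathbb P(\xi_i=j)=\tfrac{1-\alpha}{1+\alpha}\,\alpha^{|j|},\qquad\alpha=e^{-\epsilon/2}.
$$

A *Laplace strategy* sees the rewards only through the noisy histograms of disjoint batches, which it may choose adaptively. A histogram $z$ of a sample of size $v$, noisy or not, *fits* $p\in\Sigma_b$ if $\|z-vp\|\le n^{3/4}$.

**The replay kernel.** Fix $\eta\in(0,1)$ and set

$$
m=\lceil\eta n\rceil,\qquad M=m+\lceil\eta m\rceil,\qquad\theta=e^{-\sqrt n}.
$$

We turn a noisy histogram of size $M$ into a histogram $t$ of size $m$. Without noise, one would subsample, which gives the hypergeometric law

$$
h^\circ(t\mid x)=\prod_i\binom{x_i}{t_i}\Big/\binom{|x|}{m},\qquad |x|=\sum_ix_i .
$$

Given a centre $p\in\Sigma_b$, let $h(t\mid x)=h^\circ(t\mid x)$ on the *box* $\{x\in\mathbb Z^k:\|x-Mp\|\le n^{0.97}\}$, and let $h(t\mid x)=0$ outside it. To undo the noise, let $\Gamma=\Gamma_1\cdots\Gamma_k$, where

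$$
(\Gamma_i\phi)(z)=\phi(z)-\frac{\alpha}{(1-\alpha)^2}\big[\phi(z+e_i)-2\phi(z)+\phi(z-e_i)\big].
$$

Put $W(t\mid\cdot)=\Gamma h(t\mid\cdot)$ and

$$
\kappa_p(t\mid z)=(1-\theta)\,W(t\mid z)\,\mathbf 1\{z\text{ and }t\text{ both fit }p\}.
$$

Lemma 5 shows that $\kappa_p(\cdot\mid z)$ is nonnegative and has total mass at most one. We call the missing mass a *failure*.

> **Algorithm 1 (Replay and Audit).** *Input:* $A,\mathcal M,\epsilon,\eta$.
>
> 1. **Pilot.** Take a batch of size $\lceil n^{0.9}\rceil$ from each arm. Let $p\in\mathcal M$ be a nearest point to the noisy frequencies.
> 2. **Replay.** Simulate $A$ with one buffer of synthetic rewards per arm. When $A$ requests arm $a$ and its buffer is empty, take a batch of size $M$ from $a$ and draw $t\sim\kappa_{p_a}(\cdot\mid Z)$. On failure, go to step 5. Otherwise fill the buffer with the $m$ symbols of $t$ in uniformly random order. Let $N$ and $o$ be the counts and output of the simulated run.
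> 3. **Audit.** Let $w\ge N$ be a point of $\mathcal C_p(o,2s)$ nearest to $N$ in $\ell_1$. Take a batch of size $\lceil w_a-N_a+\eta n\rceil$ from each arm $a$. If the noisy histogram of some arm $a$ does not fit $p_a$, go to step 5.
> 4. **Release.** With probability $1-\theta$, return $o$. Otherwise go to step 5.
> 5. **Completion.** Let $G_\lambda(o)$ be the probability, given $p$, that steps 2–4 return $o$ on the instance $\lambda$. Use Lemma 8 to return an output with law proportional to $\rho_\lambda=F_\lambda-G_\lambda$, where $\lambda$ is the true, unknown instance.

**Theorem 2 (Privacy).** Algorithm 1 is a Laplace strategy, and every Laplace strategy is $\epsilon$-global DP.

**Theorem 3 (Exactness).** Algorithm 1 reproduces $A$.

*Proof sketch.* The main point is that $G_\lambda\le F_\lambda$ for every $\lambda$, even when the pilot is wrong. If $\lambda$ is near $p$, no simulated run is more likely than it would be on real rewards. If $\lambda$ is far from $p$, the noise can make an individual run much too likely. The audit corrects this at the level of the output. Passing all the checks has probability at most about $\exp(-\sum_aw_ad_\epsilon(p_a,\lambda_a))$, and the choice of $w$ makes this small enough. Step 5 supplies the missing mass.

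**Theorem 4 (Overhead).** For every $\nu\in\mathcal M$, the overhead of Algorithm 1 is at most $D_\nu(A)+(3K+2)\eta n$.

*Proof sketch.* The audit costs the deficit plus $K\eta n$ pulls, and the replay wastes about $(2K+1)\eta n$ at most. The completion has polynomial expected cost and is reached with probability at most $Ce^{-cn^{0.1}}$.

The threshold on $n$ does not depend on $A$ or $\nu$. Letting $\eta$ decrease slowly with $n$ in Theorems 1–4 gives the main result.

**Theorem 5 (The exact price of privacy).** There is a sequence $\eta_n\to0$, depending only on $K,k,b,\epsilon$, such that for all large $n$, every strategy $A$ with horizon $n$ and every $\nu\in\mathcal M$,

$$
D_\nu(A)-1\ \le\ \inf_B\ \mathrm{Ov}_\nu(B\mid A)\ \le\ D_\nu(A)+\eta_n n .
$$

The infimum is over $\epsilon$-global DP strategies that reproduce $A$. One Laplace strategy satisfies the upper bound for all $\nu\in\mathcal M$ simultaneously.

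Thus a strategy can be made private at no first-order cost if and only if its deficit is $o(n)$. This condition involves only its behaviour on stochastic rewards, whereas the privacy guarantee covers every reward sequence.

**Corollary 1 (Laplace strategies are universal).** Every $\epsilon$-global DP strategy with horizon $n$ is reproduced by a Laplace strategy with the same $\epsilon$ and with overhead at most $\eta_nn+1$ on every instance.

**Corollary 2 (Exchange rate between budgets).** Let $\mathcal M=\mathcal P^K$ with $|\mathcal P|\ge2$, let $\epsilon<\epsilon'\le\infty$, and define

$$
R(p)=\sup_{q\in\mathcal P\setminus\{p\}}\frac{d_{\epsilon'}(p,q)}{d_\epsilon(p,q)} .
$$

(a) Every $\epsilon'$-global DP strategy with horizon $n$ is reproduced by an $\epsilon$-global DP strategy with $\mathbb E_\nu\tau'\le\sum_aR(\nu_a)\,\mathbb E_\nu N_a+o(n)$ for all $\nu\in\mathcal M$.

(b) For each arm $a$, some $\epsilon'$-global DP strategy that pulls only $a$, exactly $n$ times, requires overhead $(R(\nu_a)-1-o(1))\,n$ at each $\nu$.

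(c) $R$ is finite and $1\le R\le\epsilon'/\epsilon$. For $\epsilon'=\infty$, we have $R(p)=1$ if and only if

$$
\max_i\log\frac{p_i}{q_i}-\min_i\log\frac{p_i}{q_i}\le\epsilon\qquad\text{for all }q\in\mathcal P.
$$

**Comparison to subsampling.** Amplification by subsampling also preserves output laws on i.i.d. data, but it multiplies the sample size by $(e^{\epsilon'}-1)/(e^\epsilon-1)$ (Balle et al., 2018). Going from $\epsilon'=5$ to $\epsilon=1$, that factor is about 86, while $R\le5$.

**Two privacy regimes.** Part (c) gives a low-privacy regime common to all tasks. For Bernoulli arms with means in $[0.3,0.7]$, every strategy can be made private with overhead $o(n)$ on every instance if and only if $\epsilon\ge2\log(7/3)\approx1.69$.

## 5 Illustrations

**Best arm identification.** Suppose that each instance in $\mathcal M$ has a unique best arm $a^\star$. Let $A$ have horizon $n=\Theta(\log(1/\delta))$ and recommend each wrong arm with probability between $\delta/(2K)$ and $\delta/K$. At the correct output, $\log(F_\nu/F_\lambda)$ is $\log(1/\delta)+O(1)$ when $a^\star(\lambda)\ne a^\star(\nu)$, and $O(\delta)$ otherwise. Up to a factor $1+o(1)$ on the right-hand side, the certified set is

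$$
\Big\{w:\ \inf_{\lambda\in\mathcal M:\ a^\star(\lambda)\ne a^\star(\nu)}\ \sum_aw_a\,d_\epsilon(\nu_a,\lambda_a)\ge\log(1/\delta)\Big\}.
$$

The smallest $\ell_1$ norm in this set is $\log(1/\delta)$ times the characteristic time of Jourdan and Azize (2025) for the class $\mathcal M$. Whatever its sampling rule, the price of making $A$ private is the cost of raising its allocation into this set.

**The price depends on the output.** Take one Bernoulli arm with mean in $[0.1,0.9]$, pulled $n$ times. Let $\epsilon=1$ and let the true mean be $0.7$. Lemma 2(i) gives

$$
d_1(0.7,\lambda)\ge0.7-\log(1-\lambda+\lambda e),\tag{2}
$$

with equality at $\lambda=0.1$, where the value is about $0.541$.

If $A$ reports the number of successes, the overhead is at least $0.9n$ for large $n$. This follows from the proof of Corollary 2(b), since $\mathrm{KL}(0.7,0.1)\approx1.033$.

If $A$ reports only whether this number exceeds $n/2$, the overhead is $o(n)$. Indeed, the answer is "yes" except with exponentially small probability. Moreover, $-\log F_\lambda(\text{yes})\le n\,\mathrm{KL}(\frac12,\lambda)\mathbf 1\{\lambda<\frac12\}+O(\log n)$. The right side of (2) minus $\mathrm{KL}(\frac12,\lambda)$ is concave in the log-odds of $\lambda$ and positive at $0.1$ and $0.5$. Hence $w=n$ is certified.

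## 6 Conclusion and future works

The pointwise transportation inequality for $d_\epsilon$ determines the first-order price of privacy for every bounded-horizon strategy, and noisy histograms of disjoint batches attain that price. Our proof needs a fixed number of arms, a fixed finite reward alphabet, and probabilities bounded away from zero. Open problems include continuous rewards, the true order of the $o(n)$ term, and an efficient version of the audit and completion steps.

# Appendix

## A Outline

Appendix B proves Lemma 1 and Theorem 1. Appendix C proves Theorem 2. Appendix D proves Theorems 3 and 4. Appendix E proves the corollaries.

## B Lower bound

### B.1 Preliminaries

Write $\mathrm{osc}(u)=\max_iu_i-\min_iu_i$. The clipped likelihood ratio used in the next lemma appears in Canonne et al. (2019) and Jacobsen et al. (2026).

**Lemma 2.** Let $p,q\in\Sigma_b$ and $\epsilon<\infty$.

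(i) $d_\epsilon(p,q)=\max_{\mathrm{osc}(u)\le\epsilon}\{\mathbb E_pu-\log\mathbb E_qe^u\}$. The minimum in (1) is attained at some $\varphi=e^uq$ with $\|u\|\le\epsilon$.

(ii) $d_\epsilon(p,q)=\mathrm{KL}(p,q)$ if and only if $\mathrm{osc}(\log(p/q))\le\epsilon$.

(iii) $d_\epsilon(p,q)\ge c\|p-q\|^2$, and $d_\epsilon$ is $C$-Lipschitz in each argument on $\Sigma_b$.

*Proof.* If $\mathrm{osc}(u)\le\epsilon$, then for every $\varphi$,

$$
\epsilon\,\mathrm{TV}(p,\varphi)\ge\mathbb E_pu-\mathbb E_\varphi u,\qquad \mathrm{KL}(\varphi,q)\ge\mathbb E_\varphi u-\log\mathbb E_qe^u .
$$

Let $u$ be $\log(p/q)$ clipped to $[\gamma,\gamma+\epsilon]$. By continuity, some $\gamma\in[-\epsilon,0]$ gives $\mathbb E_qe^u=1$. Set $\varphi=e^uq$. Then $p>\varphi$ only where $u=\gamma+\epsilon$, and $p<\varphi$ only where $u=\gamma$. Both inequalities are therefore equalities, which proves (i).

For this choice, $d_\epsilon(p,q)=\mathbb E_pu=\mathrm{KL}(p,q)-\mathrm{KL}(p,\varphi)$. Equality with $\mathrm{KL}(p,q)$ forces $\varphi=p$, so $\mathrm{osc}(\log(p/q))\le\epsilon$. For the converse, take $u=\log(p/q)$ in (i).

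By Pinsker's inequality, the objective in (1) is at least

$$
\epsilon\,\mathrm{TV}(p,\varphi)^2+2\,\mathrm{TV}(\varphi,q)^2\ge\tfrac12\min(\epsilon,2)\,\mathrm{TV}(p,q)^2.
$$

The objective is also Lipschitz in $p$ and in $q\in\Sigma_b$, uniformly in $\varphi$. This proves (iii). ∎

**Lemma 3.** For all $\nu,\lambda\in\mathcal M$, all outputs $o$ and all $N\in\mathbb R_+^K$,

$$
\Big|\log\frac{F_\nu(o)}{F_\lambda(o)}\Big|\le\frac nb\|\nu-\lambda\|,\qquad\mathrm{dist}_1\big(N,\mathcal C_\nu(o,s)\big)\le Cn^{1.1}.
$$

*Proof.* The first bound holds for each monomial of degree at most $n$, and hence for nonnegative combinations of them. For the second, Lemma 2(iii) gives

$$
\frac nb\|\nu-\lambda\|\le s+\frac{n^2}{4b^2s}\|\nu-\lambda\|^2\le s+Cn^{1.1}\sum_ad_\epsilon(\nu_a,\lambda_a).
$$

So every $w$ whose coordinates are all at least $Cn^{1.1}$ is certified. ∎

### B.2 Pointwise transportation: Proof of Lemma 1

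**Step 1: Change of measure.** Fix $\lambda\in\mathcal M$. Let $\varphi_a=e^{u_a}\lambda_a$ be the minimiser for $d_\epsilon(\nu_a,\lambda_a)$ from Lemma 2, and let $\gamma_a$ be a maximal coupling of $\nu_a$ and $\varphi_a$. With $\pi$ describing $B$, define two laws on finished runs $(a^T,r^T,\tilde r^T,o)$:

$$
\mathbb P=\pi(a^T,o\mid r^T)\prod_{t\le T}\gamma_{a_t}(r_t,\tilde r_t),\qquad
\mathbb Q=\pi(a^T,o\mid\tilde r^T)\prod_{t\le T}\gamma_{a_t}(r_t,\tilde r_t)\,e^{-u_{a_t}(\tilde r_t)} .
$$

Summing $\mathbb P$ over $\tilde r^T$ gives the run of $B$ on $\nu$. Summing $\mathbb Q$ over $r^T$ gives its run on $\lambda$. Let

$$
S_T=\sum_{t\le T}\big[u_{a_t}(\tilde r_t)+\epsilon\,\mathbf 1\{r_t\ne\tilde r_t\}\big].
$$

Group privacy gives $\mathbb P\le e^{S_T}\mathbb Q$ pointwise. If $\epsilon=\infty$, take $\varphi_a=\nu_a$ and omit the second term of $S_T$; the same inequality holds, with $\|u_a\|\le\log(1/b)$. Hence

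$$
\mathbb E_{\mathbb P}\Big[e^{-S_{\tau'}}\frac{F_\nu(O')}{F_\lambda(O')}\Big]\le\mathbb E_{\mathbb Q}\Big[\frac{F_\nu(O')}{F_\lambda(O')}\Big]=1 .
$$

By Markov's inequality, $\log(F_\nu(O')/F_\lambda(O'))\le S_{\tau'}+s/3$, except with probability $e^{-s/3}$.

**Step 2: Concentration.** Under $\mathbb P$, the process $S_T-\sum_{t\le T}d_\epsilon(\nu_{a_t},\lambda_{a_t})$, stopped at $\tau'$, is a martingale with increments bounded by $C$. By the maximal Azuma inequality, it exceeds $s/3$ by time $n^{1.2}$ with probability at most $e^{-cn^{0.6}}$.

**Step 3: All alternatives.** Take a union bound over an $n^{-2}$-net of $\mathcal M$, which has polynomial size. The total failure probability is at most $e^{-\sqrt n}$. On $\{\tau'\le n^{1.2}\}$, moving $\lambda$ to its nearest net point changes each side of the constraint by $o(1)$. This follows from the first bound of Lemma 3 and the Lipschitz property of $d_\epsilon$, which also holds for $\epsilon=\infty$. The remaining slack $s/3$ absorbs the change. ∎

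### B.3 Proof of Theorem 1

Fix a coupling with $O'=O$. We have

$$
\sum_a(N'_a-N_a)_+\ge\mathrm{dist}_1\big(N,\mathcal C_\nu(O,s)\big)
$$

in two cases. If $N'\in\mathcal C_\nu(O,s)$, it holds because the coordinatewise maximum of $N$ and $N'$ is certified. If $\tau'>n^{1.2}$, it holds by Lemma 3, because the left side is at least $n^{1.2}-n$. By Lemma 1, the remaining event has probability at most $e^{-\sqrt n}$. It contributes at most $Cn^{1.1}e^{-\sqrt n}\le1$ to $D_\nu(A)$. ∎

## C Privacy analysis: Proof of Theorem 2

Steps 1–4 use only noisy histograms of disjoint batches. So does step 5, by Lemma 8.

Consider any Laplace strategy. Fix its actions, its division into batches, the noisy histograms and the output. The probability of this record is the product of a factor that does not depend on the rewards and of one noise probability per batch. Changing one reward moves one histogram by at most 2 in $\ell_1$. This changes one noise probability by a factor of at most $\alpha^{-2}=e^\epsilon$. Summing over the divisions into batches and the noisy histograms gives Definition 1. ∎

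## D Analysis of Replay and Audit

We treat probabilities as functions of the instance, on the affine space where the coordinates of each $\lambda_a$ sum to one. Consider a function that can be written there as a polynomial $\Phi(\lambda)=\sum_jc_j\lambda^j$ of degree at most $n^2$ in the $Kk$ coordinates, with $j$ a multi-index.

- $\Phi$ is *positive* if it has such a representation with all $c_j\ge0$.
- $\Phi$ is *tame at* $\lambda$ if it has such a representation with $\sum_j|c_j|\lambda^j\le3\Phi(\lambda)$.

The expectation of a bounded nonnegative function of at most $n^2$ rewards and of independent noise is positive. Within the degree bound, tameness at $\lambda$ is preserved by sums and by multiplication by a positive function. All degrees below are at most $Cn^{1.1}$.

We will use the following criterion twice.

$(\ast)$ If $\Phi_1$ is positive and $\Phi_2=\sum_jc_j\lambda^j$ satisfies $\sum_j|c_j|\lambda^j\le\Phi_1(\lambda)/2$, then $\Phi_1+\Phi_2$ is tame at $\lambda$.

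### D.1 One batch

**Lemma 4.** Let $p,q\in\Sigma_b$. The noisy histogram of a batch of size $1\le v\le n^2$ drawn from $q$ satisfies

$$
\mathbb P_q(Z\text{ fits }p)\le\exp\big(-v\,d_\epsilon(p,q)+Cn^{3/4}\big).
$$

*Proof.* The method of types gives $\mathbb P_q(X=x)\le e^{-v\,\mathrm{KL}(x/v,q)}$. If $z$ fits $p$, then

$$
\mathbb P(\xi=z-x)\le e^{-\epsilon\|z-x\|_1/2}\le e^{-\epsilon v\,\mathrm{TV}(p,x/v)+Cn^{3/4}}.
$$

Multiply these bounds, apply (1) with $\varphi=x/v$, and sum over the polynomially many pairs $(x,z)$. ∎

Fix a centre $p\in\Sigma_b$. Let $f_q(t)$ be the multinomial probability of a histogram $t$ of size $m$. Let $g_q(t)=\mathbb E_q[\kappa_p(t\mid Z)]$, where $Z$ comes from a batch of size $M$.

**Lemma 5 (Replay kernel).** Let $q\in\Sigma_b$.

(a) $\kappa_p\ge0$ and $\sum_t\kappa_p(t\mid z)\le1$ for all $z$. In particular, $g(t)$ is positive.

(b) If $\|q-p\|\le n^{-0.04}$, then $f(t)-g(t)$ is tame at $q$ for every $t$. In particular, $g_q\le f_q$.

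(c) If $\|q-p\|\le n^{-0.4}$, then $\sum_tg_q(t)\ge1-Ce^{-c\sqrt n}$.

(d) For every $t$, $g_q(t)\le f_p(t)\exp(-M\,d_\epsilon(p,q)+Cn^{3/4})$.

*Proof.* We can write $\Gamma\phi(z)=\sum_{j\in\{-1,0,1\}^k}\beta_j\phi(z+j)$, where $\sum\beta_j=1$ and $\sum|\beta_j|\le C$. Hence $\sum_t|W(t\mid z)|\le C$ for every $z$.

Applying $\Gamma_i$ to the one-dimensional noise mass function gives $1$ at zero and $0$ elsewhere. Since $\Gamma_i$ is symmetric, it follows that

$$
\mathbb E[\Gamma\phi(x+\xi)]=\phi(x)\quad\text{for every bounded }\phi.\tag{3}
$$

Call $z$ *inner* if $\|z-Mp\|\le n^{0.97}-1$. Suppose that $x$ and $x+e_i$ lie in the box and that $\|t-mp\|\le n^{0.97}$. Then $x_l-t_l=(M-m)p_l+O(n^{0.97})\ge cn$ for every symbol $l$, and

$$
\frac{h(t\mid x+e_i)}{h(t\mid x)}=\frac{x_i+1}{x_i+1-t_i}\cdot\frac{|x|+1-m}{|x|+1}=1+O(n^{-0.03}).
$$

Since $\sum\beta_j=1$, we obtain

$$
W(t\mid z)=(1+O(n^{-0.03}))\,h(t\mid z)>0\quad\text{if $z$ is inner and }\|t-mp\|\le n^{0.97}.\tag{4}
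$$

(a) Nonnegativity follows from (4). Let $z$ fit $p$. Every $h(\cdot\mid z+j)$ is a probability distribution, so $\sum_tW(t\mid z)=1$. These distributions have mean $mp+O(n^{3/4})$. By Hoeffding's inequality for sampling without replacement, the terms with $\|t-mp\|>n^{0.97}$ have total absolute value at most $Ce^{-cn^{0.94}}$. The other terms are nonnegative by (4). Hence

$$
\sum_t\kappa_p(t\mid z)\le(1-\theta)(1+Ce^{-cn^{0.94}})\le1.
$$

(b) If $t$ does not fit $p$, then $f(t)-g(t)=f(t)$ is positive. Suppose that $t$ fits $p$. A subsample of an i.i.d. sample is i.i.d., so $f_q(t)=\mathbb E_q[h^\circ(t\mid X)]$. By (3),

$$
f_q(t)=\mathbb E_q[h^\circ(t\mid X)\mathbf 1\{X\notin\text{box}\}]+\mathbb E_q[W(t\mid Z)].
$$

Therefore

$$
f(t)-g(t)=\theta f(t)+(1-\theta)\,U_t+(1-\theta)\,E_t,\tag{5}
$$

where

$$
\begin{aligned}
U_t&=\mathbb E_q[h^\circ(t\mid X)\mathbf 1\{X\notin\text{box}\}]+\mathbb E_q[W(t\mid Z)\mathbf 1\{Z\text{ is inner and does not fit }p\}],\\
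E_t&=\mathbb E_q[W(t\mid Z)\mathbf 1\{Z\text{ is not inner}\}].
\end{aligned}
$$

The function $U_t$ is positive by (4). Expand $E_t$ over the values of $X$. The absolute values of its terms at $q$ sum to at most $C\,\mathbb P_q(Z\text{ is not inner})$. Since $M\|q-p\|=O(n^{0.96})$, Hoeffding's inequality and the tail of the noise bound this by $Ce^{-cn^{0.94}}$.

On the other hand, $\mathrm{KL}(t/m,q)\le C\|t/m-q\|^2$, so

$$
f_q(t)\ge(m+1)^{-k}e^{-m\,\mathrm{KL}(t/m,q)}\ge e^{-Cn^{0.92}}.\tag{6}
$$

Thus $Ce^{-cn^{0.94}}\le\theta f_q(t)/2$, and $(\ast)$ applies to (5).

(c) Summing (5) over the histograms $t$ that fit $p$ gives

$$
1-\sum_tg_q(t)\le\sum_{t\text{ not fitting }p}f_q(t)+\theta+\mathbb P_q(X\notin\text{box})+C\,\mathbb P_q(Z\text{ does not fit }p).
$$

Each term is at most $Ce^{-c\sqrt n}$, because $M\|q-p\|=O(n^{0.6})$.

(d) We may assume that $t$ fits $p$. The first inequality of (6), applied at $p$, gives $f_p(t)\ge e^{-C\sqrt n}$. By (a), $g_q(t)\le\mathbb P_q(Z\text{ fits }p)$. Now apply Lemma 4. ∎

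### D.2 The residual

Fix any value $p\in\mathcal M$ of the pilot. For arm $a$, the function $g$ is now taken with centre $p_a$.

A run of $A$ on real rewards can be generated with the same buffers as in step 2, by drawing each histogram from $f$. Define the *path* of a run as

$$
y=(a_1,t_1,\dots,a_l,t_l;\,N,o).
$$

It lists the successive buffer refills and their histograms, followed by the counts and the output. There are $l\le K+1/\eta$ refills.

Given its histogram, a buffer is uniformly ordered on every instance. Hence there is a weight $\omega(y)\ge0$, independent of $\lambda$, such that $y$ has probability

$$
P_\lambda(y)=\omega(y)\prod_{i\le l}f_{\lambda_{a_i}}(t_i)
$$

under $A$. Let $\chi_\lambda(y)$ be the probability of passing the audit that follows $y$. The probability that Algorithm 1 follows $y$ and returns at step 4 is

$$
G_\lambda(y)=\omega(y)\,(1-\theta)\,\chi_\lambda(y)\prod_{i\le l}g_{\lambda_{a_i}}(t_i).
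$$

Summing over the finitely many paths with output $o$ gives $F_\lambda(o)$ and $G_\lambda(o)$. By Lemma 3, the audit batches have size at most $Cn^{1.1}$.

**Lemma 6 (Residual).** For every $\lambda\in\mathcal M$ and every $o$, the function $\rho(o)=F(o)-G(o)$ is tame at $\lambda$, and

$$
\theta F_\lambda(o)\le\rho_\lambda(o)\le F_\lambda(o).
$$

If $\|\lambda-p\|\le n^{-0.04}$, then also $G_\lambda(y)\le P_\lambda(y)$ for every path $y$.

*Proof.* **Case 1: $\|\lambda-p\|\le n^{-0.04}$.** Abbreviate the factors by $f_i$ and $g_i$. Lemma 5(b) gives $G_\lambda(y)\le(1-\theta)P_\lambda(y)$, which proves the inequalities. Moreover,

$$
P(y)-G(y)=\omega(y)\Big[\sum_{i\le l}\Big(\prod_{j<i}g_j\Big)(f_i-g_i)\Big(\prod_{j>i}f_j\Big)+\big(1-(1-\theta)\chi(y)\big)\prod_{j\le l}g_j\Big].
$$

Each $f_i-g_i$ is tame at $\lambda$. Every other factor is the probability of an event, and so is positive. Hence $\rho(o)$ is tame at $\lambda$.

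**Case 2: $\|\lambda-p\|>n^{-0.04}$.** Along a path $y$ with output $o$, the replay and audit batches of arm $a$ have total size at least $w_a+\eta n$. Here $w=w(y)$ belongs to $\mathcal C_p(o,2s)$. Apply Lemma 5(d) to the replay batches and Lemma 4 to the audit batches:

$$
G_\lambda(y)\le P_p(y)\exp\Big(-\sum_a(w_a+\eta n)\,d_\epsilon(p_a,\lambda_a)+Cn^{3/4}\Big).
$$

The definition of $\mathcal C_p(o,2s)$ and Lemma 2(iii) give

$$
\sum_aw_a\,d_\epsilon(p_a,\lambda_a)\ge\log\frac{F_p(o)}{F_\lambda(o)}-2n^{0.9},\qquad
\eta n\sum_ad_\epsilon(p_a,\lambda_a)\ge cn^{0.92}.
$$

Therefore $G_\lambda(y)\le\frac12P_p(y)F_\lambda(o)/F_p(o)$. Summing over the paths with output $o$ gives $G_\lambda(o)\le F_\lambda(o)/2$, which proves the inequalities. Both $F(o)$ and $G(o)$ are positive, so $(\ast)$ gives tameness. ∎

### D.3 Sampling the residual exactly

Drop one coordinate per arm, so that $\mathcal M\subset[0,1]^L$ with $L=K(k-1)$.

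A *probe* takes one batch of size one from each arm. It returns the vector $V\in\mathbb R^L$ with coordinates

$$
V_{a,i}=\frac{\mathbf 1\{Z_{a,i}\ge1\}-\mathbb P(\xi_1\ge1)}{\mathbb P(\xi_1=0)} .
$$

Then $\mathbb E_\lambda V=\lambda$ and $\|V\|\le v_0:=1/\mathbb P(\xi_1=0)$.

We use the following case of Huber (2016, Theorem 1). *For each $\gamma\in(0,1)$, there is a procedure that turns i.i.d. coins of unknown bias $q\le(1-\gamma)/2$ into one coin of bias exactly $2q$, using at most $19/\gamma$ coins in expectation.*

**Lemma 7 (A private coin).** Let $\psi(\lambda)=\sum_{j\in\mathbb Z^L}c_je^{\mathrm i\,j\cdot\lambda}$ be real-valued, with $\sum_j|c_j|(1+\|j\|_1^2)\le H$ and $\psi\ge1$ on $\mathcal M$. There is a procedure that, on every $\lambda\in\mathcal M$, returns a coin of bias $e^{-\psi(\lambda)}$ using at most $CH^2$ probes in expectation.

*Proof.* For $j\in\mathbb Z^L$, let $\sigma=v_0\|j\|_1$. Draw $J\sim\mathrm{Poisson}(\sigma^2+\frac12)$, take probes $V_1,\dots,V_J$, and set

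$$
Y_j=e^{1/2}\prod_{l\le J}\frac{\sigma^2+\mathrm i\,j\cdot V_l}{\sigma^2+1/2}.
$$

Each factor has modulus at most one, since $\sigma^4+\sigma^2\le(\sigma^2+\frac12)^2$. So $|Y_j|\le2$. The Poisson generating function gives $\mathbb E_\lambda Y_j=e^{\mathrm i\,j\cdot\lambda}$.

Choose $j$ with probability $|c_j|/H$ and put $Y=H\,\mathrm{Re}(Y_j\,c_j/|c_j|)$. With the remaining probability, put $Y=0$. Then $|Y|\le2H$ and $\mathbb E_\lambda Y=\psi(\lambda)$. Producing $Y$ takes at most $v_0^2+1$ probes in expectation.

A coin flipped with conditional bias $(2H-Y)/(4H)$ has bias $q=\frac12-\frac{\psi(\lambda)}{4H}$. Huber's procedure with $\gamma=1/(2H)$ yields a coin of bias $1-\psi(\lambda)/(2H)$ from at most $38H$ such coins in expectation.

Flip a $\mathrm{Poisson}(2H)$ number of these new coins. They are all heads with probability $e^{-\psi(\lambda)}$. Wald's identity gives the bound on the cost. ∎

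**Lemma 8 (Completion).** There is a procedure using only probes that, on every $\lambda\in\mathcal M$, returns $o$ with probability

$$
\bar\rho_\lambda(o)=\rho_\lambda(o)\Big/\sum_{o'}\rho_\lambda(o').
$$

Its expected number of pulls is at most $n^C$.

*Proof.* **Step 1: Local stability.** Let $r=b/(10kn^2)$. Take $\lambda\in\mathcal M$ and $\zeta\in\mathbb C^L$ with $\|\zeta-\lambda\|\le r$. In passing from $\lambda$ to $\zeta$, each of the $Kk$ original coordinates has relative change at most $1/(10n^2)$. Each monomial of degree at most $n^2$ therefore has relative change at most $e^{0.1}-1<1/9$. Tameness gives

$$
|\rho_\zeta(o)-\rho_\lambda(o)|\le\rho_\lambda(o)/3.
$$

The sum over $o$ converges uniformly on this polydisc and obeys the same bound. Hence $\log\bar\rho_\zeta(o)$ is holomorphic there, and

$$
|\log\bar\rho_\zeta(o)-\log\bar\rho_\lambda(o)|\le1,\qquad|\bar\rho_\zeta(o)|\le2\bar\rho_\lambda(o).\tag{7}
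$$

**Step 2: A proposal distribution.** Let $\mathcal N\subseteq\mathcal M$ be an $r$-net of size at most $Cr^{-L}$. Define

$$
Q(o)=\frac1{|\mathcal N|}\sum_{\lambda'\in\mathcal N}\bar\rho_{\lambda'}(o),\qquad
\psi_o(\lambda)=1+\log\frac{2|\mathcal N|\,Q(o)}{\bar\rho_\lambda(o)} .
$$

The law $Q$ is known, so sampling from it needs no pulls. By (7), $\psi_o\ge1$ on $\mathcal M$. Lemma 6 gives $\theta F_\lambda\le\bar\rho_\lambda\le F_\lambda/\theta$. Together with Lemma 3, this gives $\psi_o\le Cn$ on $\mathcal M$.

**Step 3: Fourier bounds.** By (7) and Cauchy's estimates, the derivatives of $\psi_o$ of order $l\le L+3$ are at most $Cnr^{-l}$ on the real $r/2$-neighbourhood of $\mathcal M$.

Take a smooth cutoff that equals one on $\mathcal M$, is supported in this neighbourhood, and has derivatives of order $l$ at most $Cr^{-l}$. One is obtained by mollifying the indicator of the $r/4$-neighbourhood at scale $r/8$. The product of the cutoff and $\psi_o$ is supported in $(-\pi,\pi)^L$, and we extend it periodically.

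Integration by parts bounds its Fourier coefficients by $Cnr^{-L-3}(1+\|j\|_1)^{-L-3}$. So Lemma 7 applies with $H=Cnr^{-L-3}$, for every $o$.

**Step 4: Rejection sampling.** Draw $o\sim Q$ and accept it with probability $e^{-\psi_o(\lambda)}$, using Lemma 7. Repeat until acceptance. One trial returns $o$ with probability $\bar\rho_\lambda(o)/(2e|\mathcal N|)$. The accepted output therefore has law $\bar\rho_\lambda$. The expected number of pulls is at most $C|\mathcal N|H^2$, which is polynomial in $n$. ∎

### D.4 Exactness: Proof of Theorem 3

Condition on the pilot. Step 5 is reached with probability $1-\sum_oG_\lambda(o)=\sum_o\rho_\lambda(o)$. It uses fresh rewards and stops almost surely. By Lemma 8, the algorithm returns $o$ with probability $G_\lambda(o)+\rho_\lambda(o)=F_\lambda(o)$. ∎

### D.5 Overhead: Proof of Theorem 4

Fix $\nu\in\mathcal M$. Call the pilot *accurate* if $\|p-\nu\|\le n^{-0.4}$. Let $\mathcal E$ be the event that the pilot is accurate and the algorithm returns at step 4.

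**Step 1: The complement of $\mathcal E$.** By Hoeffding's inequality and the tail of the noise, the pilot is inaccurate with probability at most $Ce^{-cn^{0.1}}$. Given an accurate pilot, the replay fails with probability at most $Ce^{-c\sqrt n}$, by Lemma 5(c).

An audit batch has size $v\le Cn^{1.1}$, so its mean is within $Cn^{0.7}$ of $vp_a$. It fails to fit with probability at most $Ce^{-cn^{0.4}}$. Step 4 fails with probability $\theta$. Hence $\mathbb P_\nu(\mathcal E^c)\le Ce^{-cn^{0.1}}$.

Steps 1–4 use at most $Cn^{1.1}$ pulls, and step 5 has conditional expected cost at most $n^C$. So $\mathbb E_\nu[\tau'\mathbf 1_{\mathcal E^c}]\le1$.

**Step 2: A coupling.** Suppose the pilot is accurate, so that $G_\nu(y)\le P_\nu(y)$ by Lemma 6. If the algorithm returns at step 4, give $A$ the simulated path. If it returns $o$ at step 5, give $A$ the path $y$ with output $o$ with probability $(P_\nu(y)-G_\nu(y))/\rho_\nu(o)$.

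If the pilot is inaccurate, draw the path of $A$ from $P_\nu$ conditioned on the returned output. For each value of the pilot, the path of $A$ has law $P_\nu$ and the two outputs agree.

**Step 3: The cost on $\mathcal E$.** Let $w^*$ be a point of $\mathcal C_\nu(o,s)$ nearest to $N$. By Lemma 3, $\|w^*\|_1\le Cn^{1.1}$. By Lemmas 2(iii) and 3, replacing $\nu$ by $p$ changes each side of the constraints on $w^*$ by at most $Cn^{0.7}$. Hence $w^*\in\mathcal C_p(o,2s)$, and the point $w$ chosen in the audit satisfies

$$
\|w-N\|_1\le\mathrm{dist}_1\big(N,\mathcal C_\nu(o,s)\big).
$$

The algorithm pulls arm $a$ exactly

$$
N'_a=\lceil n^{0.9}\rceil+M\lceil N_a/m\rceil+\lceil w_a-N_a+\eta n\rceil\ \ge N_a
$$

times. Since $\sum_aN_a\le n$,

$$
\sum_a(N'_a-N_a)\le\mathrm{dist}_1\big(N,\mathcal C_\nu(o,s)\big)+(3K+1)\eta n+Cn^{0.9}.
$$

Taking expectations under the coupling and adding Step 1 proves the theorem. ∎

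## E Proofs of the corollaries

**Corollary 1.** Apply Theorem 1 with $B=A$, whose overhead is zero. This gives $D_\nu(A)\le1$ for every $\nu$. Now apply Theorem 5. ∎

**Corollary 2.** We start with (c). From (1), $d_\epsilon\le d_{\epsilon'}\le(\epsilon'/\epsilon)\,d_\epsilon$ for finite $\epsilon'$. By Lemma 2(ii), $d_{\epsilon'}=\mathrm{KL}$ on $\Sigma_b$ once $\epsilon'\ge2\log(1/b)$, so $R$ is finite for $\epsilon'=\infty$ as well. The criterion for $R(p)=1$ is Lemma 2(ii).

For (a), apply Lemma 1 with budget $\epsilon'$ and $B=A$. Except with probability $e^{-\sqrt n}$, the vector $N$ satisfies the constraints with $d_{\epsilon'}$ in place of $d_\epsilon$. In that case $(R(\nu_a)N_a)_a\in\mathcal C_\nu(O,s)$. With Lemma 3, this gives

$$
D_\nu(A)\le\sum_a(R(\nu_a)-1)\,\mathbb E_\nu N_a+1,
$$

and Theorem 5 proves (a).

For (b), let $A$ pull arm $a$ exactly $n$ times and return the noisy histogram at budget $\epsilon'$. If $\epsilon'=\infty$, it returns the histogram itself. With probability tending to one under $\nu$, the output fits $\nu_a$. Only polynomially many outputs do, so we also have $F_\nu(O)\ge e^{-\sqrt n}$ with probability tending to one.

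Fix $q\in\mathcal P\setminus\{\nu_a\}$, and let $\lambda$ be $\nu$ with arm $a$ replaced by $q$. Every output $o$ that fits $\nu_a$ satisfies

$$
F_\lambda(o)\le\exp\big(-n\,d_{\epsilon'}(\nu_a,q)+Cn^{3/4}\big),
$$

by Lemma 4 at budget $\epsilon'$, or by the method of types if $\epsilon'=\infty$. So, with probability tending to one, every certified $w$ satisfies

$$
w_a\,d_\epsilon(\nu_a,q)\ge n\,d_{\epsilon'}(\nu_a,q)-Cn^{0.9}.
$$

It follows that $\liminf_nD_\nu(A)/n\ge d_{\epsilon'}(\nu_a,q)/d_\epsilon(\nu_a,q)-1$. Taking the supremum over $q$ and applying Theorem 1 proves (b). ∎
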